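\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cO{{\mathcal O}}
\def\cR{{\mathcal R}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}

\begin{document}

\title{The number of points of mass of the MLE\\ in the multivariate current status model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n$ current status observations in dimension $d$, there can be of order $n^d$ rectangles on which the maximum likelihood estimator (MLE) may put mass. Convexity shows that $n$ of them suffice. We prove that the number it needs is $n^{1/3}$, up to powers of $\log n$, in every dimension. The result concerns the exact MLE, and the only assumption is that the densities of the hidden variable and of the observation times are bounded away from zero and infinity.

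We deduce that the non-uniqueness of the MLE is asymptotically negligible: in the interior, all maximizing distribution functions are exactly equal outside a set of Lebesgue measure $n^{-2/3}$, again up to logarithms. For multivariate interval censoring, case $k$, without separation of the observation times, the same results hold with $n^{1/3+o(1)}$ and $n^{-2/3+o(1)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the $d$-variate current status model, a random vector $X$ with distribution $\mu_0$ on $(0,1]^d$ and distribution function $F_0$ remains hidden. One sees an independent vector $T$ of observation times and the indicators $1_{\{X_j\le T_j\}}$, $1\le j\le d$. Equivalently, one sees which of the $2^d$ orthants with corner $T$ contains $X$. In the interval censoring, case $k$, model there are $k$ observation times in each coordinate. They cut the cube into $(k+1)^d$ boxes of the form $\prod_j(a_j,b_j]$, and one sees the box $C$ containing $X$. The current status model is the case $k=1$.

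Given independent observations $C_1,\dots,C_n$, an MLE is a probability measure $\hat\mu$ maximizing
$$
\sum_{i=1}^n\log\mu(C_i).
$$
The fitted values $\hat p_i=\hat\mu(C_i)$ are the same for all MLEs. The Fenchel duality conditions state that
\begin{equation}
\label{fenchel}
\Lambda_n(z):=\sum_{i=1}^n\frac{1_{C_i}(z)}{\hat p_i}\le n,\qquad z\in(0,1]^d,
\end{equation}
and that every MLE is concentrated on the set of points of touch $\cT_n=\{z:\Lambda_n(z)=n\}$.

The set $\cT_n$ is a union of \emph{maximal intersections}, the minimal nonempty intersections of observed boxes; see \cite{BF,GV,Maa}. There can be of order $n^d$ of these. The likelihood does not determine where the mass is placed inside a maximal intersection, and for $d\ge2$ it need not determine the masses themselves. Gentleman and Vandal \cite{GV} call this representational and mixture non-uniqueness.

Groeneboom \cite{Gr13} counted about $5\cdot10^5$ maximal intersections in a bivariate sample of size $5000$. He questioned the effort spent on finding them and on the placement of mass within them, proposed a sieve of order $n^{2/3}$ points instead, and argued that theory should decide such matters. His pictures show that only a fraction of even these points receives mass. This raises two questions. How many points does the exact MLE use? And how much does the choice between its versions matter?

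In dimension one, monotone estimators typically have of order $n^{1/3}$ jumps; see \cite{Gr11} for the Grenander estimator and \cite{MW} for regression with normal errors. The first result rests on concave majorants, which have no known counterpart here, and the second on Stein's identity, which needs Gaussian data. For $d\ge2$, Gao and Wellner \cite{GW} proved that the Hellinger rate of the current status MLE is $n^{-1/3}$ up to logarithms, and \cite{FGS} has a similar result for least squares. A rate of convergence gives no upper bound on the number of points of mass, however. We know of no earlier bound for $d\ge2$ of smaller order than the bound $n$, valid for all mixture models \cite{Lin}. Much more is known for Gaussian mixtures, where Polyanskiy and Wu \cite{PW} called the sparsity of the MLE self-regularization; see \cite{HSW,Jia} for recent multivariate results. There the kernel is analytic, whereas the kernel $1_C(z)$ is discontinuous.

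We answer both questions. The results for the current status model are stated in Section \ref{sec:main}. Section \ref{sec:touch} contains the main argument, a recursion for the number of points of touch at finer and finer resolution. Section \ref{sec:start} provides a starting value for the recursion and completes the proofs. Section \ref{sec:general} treats case $k$. After some concluding remarks, two auxiliary lemmas are proved in the Appendix.

\section{Sparsity and uniqueness of the MLE}
\label{sec:main}

We assume that $X$ has a density $f_0$, that the (unordered) observation times have a joint density $g$ on $(0,1)^{dk}$, and that for some $c_0>0$
\begin{equation}
\label{cond}
c_0\le f_0\le 1/c_0,\qquad c_0\le g\le1/c_0.
\end{equation}
No continuity is required. Since the MLE commutes with increasing transformations of the coordinates, it is enough that (\ref{cond}) holds after such a transformation.

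Let $r_n$ be the dimension of the linear span of the vectors
$$
\bigl(1_{C_1}(z),\dots,1_{C_n}(z)\bigr),\qquad z\in\cT_n.
$$
Let $A$ be the matrix having the distinct ones as its columns. The mass vectors of the MLEs form the polytope $\{\alpha\ge0:A\alpha=\hat p\}$; the masses add up to one automatically, because $\Lambda_n=n$ on $\cT_n$. We call an MLE \emph{extreme} if its mass vector is a vertex, that is, if the columns it uses are linearly independent. An extreme MLE puts mass on at most $r_n$ maximal intersections. If the masses are unique, every MLE is extreme. Finally, a \emph{gap} in coordinate $j$ is an interval $(a,b]$ between successive endpoints of the $j$th sides of $C_1,\dots,C_n$, where $0$ and $1$ count as endpoints.

\begin{theorem}
\label{th:sparse}
Let $k=1$ and $d\ge1$, and suppose that (\ref{cond}) holds. There is a constant $\kappa=\kappa(d,c_0)$ such that, with probability tending to one:
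\begin{enumerate}
\item[(i)] $r_n\le n^{1/3}(\log n)^\kappa$. In particular, every extreme MLE puts mass on at most $n^{1/3}(\log n)^\kappa$ maximal intersections.
\item[(ii)] In each coordinate, the projection of $\cT_n$ meets at most $n^{1/3}(\log n)^\kappa$ gaps. These gaps carry the corresponding marginal of every MLE.
\item[(iii)] Every MLE puts mass on at least $n^{1/3}(\log n)^{-\kappa}$ maximal intersections, and each of its marginals puts mass on at least that many gaps.
\end{enumerate}
\end{theorem}

The next result covers both kinds of non-uniqueness.

\begin{theorem}
\label{th:unique}
Under the conditions of Theorem \ref{th:sparse} there is a constant $\kappa=\kappa(d,c_0)$ such that the following holds with probability tending to one. For every $\eta\in(0,1/2)$, there is a set of Lebesgue measure at most $\eta^{-d}n^{-2/3}(\log n)^\kappa$ outside which the distribution functions of all MLEs coincide on $[\eta,1-\eta]^d$.
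\end{theorem}

\begin{remark}
For $d=2$, part (ii) of Theorem \ref{th:sparse} places all MLEs on a product grid of about $n^{2/3}$ cells. This is the order of the sieve used in \cite{Gr13}, but here the grid is chosen by the data. By part (i), an extreme MLE uses only about $n^{1/3}$ of these cells.
\end{remark}

The idea of the proof is as follows. If the weights $1/\hat p_i$ were a fixed function of $C_i$, then $\Lambda_n$ would resemble a random walk with $d$-dimensional time. The probability that such a process comes close to a barrier in $K$ places without crossing it is exponentially small in $K$. The MLE achieves this only by adapting its weights to the data, so $K$ is bounded by the number of bits needed to describe the weights. Conversely, if there are few points of touch, the MLE has a short description. Each round of these two arguments improves the resolution, until we reach the spacing of the observations.

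\section{The points of touch of the Fenchel process}
\label{sec:touch}

In this section $k\ge1$ is arbitrary. We write
$$
N=n^{1/3},\qquad p_0(C)=\mu_0(C),
$$
and $|C|$ for the volume of $C$, so that $c_0|C|\le p_0(C)\le|C|/c_0$. The letter $c$ denotes positive constants, and $a\lesssim b$ means that $a\le(\log n)^\kappa b$ for $n\ge n_0$. Here $c$, $\kappa$ and $n_0$ may change from line to line, but depend only on $d$, $k$ and $c_0$. We write w.h.p.\ for ``with probability tending to one''. If $S$ is a sum of independent variables with values in $[0,1]$, then $\E e^S\le e^{2\E S}$, and therefore
\begin{equation}
\label{chernoff}
\Pr\{S\ge2\E S+x\}\le e^{-x}.
\end{equation}

For a set of boxes $\mathcal A$, let $\Gamma(\mathcal A)$ be the expected number of the $(k+1)^d$ boxes, cut out by the observation times, that belong to $\mathcal A$. The law $P$ of $C_i$ is given by $dP=p_0\,d\Gamma$, and $\int\mu(C)\,d\Gamma$ is the total mass of $\mu$. We only consider boxes each of whose sides has an endpoint in $(0,1)$. By (\ref{cond}) we have $\Gamma\le c\gamma^{\otimes d}$, where $\gamma$ is the sum of the Lebesgue measures $db$, $da$ and $da\,db$ on the intervals $(0,b]$, $(a,1]$ and $(a,b]$, respectively. The length of an interval has a bounded density under $\gamma$. Hence, for $0<x\le1$,
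\begin{equation}
\label{smallboxes}
\int\frac{d\Gamma}{|C|\vee x}\le c\log^d(e/x),\qquad P\{|C|\le x\}\le cx^2\log^d(e/x).
\end{equation}
Proximity to the boundary will be measured by
$$
\omega(z)=\prod_{j=1}^d\frac1{z_j\wedge(1-z_j)},\qquad \omega_Q=N\wedge\inf_{z\in Q}\omega(z).
$$

Put $J=\lceil4\log_2n\rceil$ and $Z=\{2^{-J},2\cdot2^{-J},\dots,1\}^d$. Let $\cD$ be the set of products of dyadic intervals $(i2^{-l},(i+1)2^{-l}]\subset(0,1]$ with $0\le l\le J$. It has at most $n^c$ members, and each point lies in $(J+1)^d\lesssim1$ of them. For integers $0\le s\le\log_2n$, let $\cD_s$ consist of the members of volume $2^{-s}$, of all shapes. A dyadic box is \emph{active} if it meets $\cT_n$. We want to bound
$$
K_s=\#\{Q\in\cD_s:Q\text{ is active}\}.
$$

W.h.p., in each coordinate, the observation times and the multiples of $2^{-\lfloor\log_2n\rfloor}$ are all more than $2^{-J}$ apart. They then divide the cube into cells which all meet $Z$, and on which the indicators of the $C_i$ and of the boxes in the $\cD_s$ are constant. On this event an active box in $\cD_s$ meets $\cT_n\cap Z$, and there are MLEs concentrated on $Z$. From now on $\hat\mu$ is such an MLE, selected by an arbitrary rule depending on the sets $C_i\cap Z$. As these take finitely many values, any such rule is measurable.

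We use the dyadic decomposition of a box, familiar from range searching. Round the endpoints of the sides of $C$ down to multiples of $2^{-J}$, and split each rounded side into its maximal dyadic subintervals. Let $\cR(C)\subset\cD$ be the set of their products. Then $\#\cR(C)\lesssim1$ and
$$
1_C=\sum_{R\in\cR(C)}1_R\quad\text{on }Z.
$$
For $\theta\in\R^{\cD}$ we put $\theta[C]=\sum_{R\in\cR(C)}\theta_R$. We write $C\sim Q$ if $C$ has a corner near $Q=\prod_jQ^j$, in the following sense: for every $j$, the $j$th side of $C$ has an endpoint in $(0,1)$ at distance at most $2|Q^j|$ from $Q^j$.

\begin{lemma}
\label{lem:dyadic}
\begin{enumerate}
\item[(i)] Let $a,\eta>0$. For every measure $\mu$ on $Z$ of mass at most $a$ there is a $\theta$, with $0\le\theta_R\le\mu(R)$ and $\lesssim a/\eta$ nonzero entries, such that $\theta[C]\le\mu(C)\le\theta[C]+\eta$ for all $C$. It can be taken from a fixed set whose cardinality has logarithm $\lesssim a/\eta$.
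\item[(ii)] For all $C$ and $s\le\log_2n$ we have, everywhere on $(0,1]^d$,
\begin{equation}
\label{truncation}
\Bigl|1_C-\sum_{R\in\cR(C),\,|R|\ge2^{-s}}1_R\Bigr|\le\sum_{Q\in\cD_s,\,C\sim Q}1_Q.
\end{equation}
\item[(iii)] For $Q\in\cD$ we have $\Gamma\{C\sim Q\}\le c|Q|$ and $\int_{C\sim Q,\,|C|\ge1/N}|C|^{-1}\,d\Gamma\lesssim|Q|\,\omega_Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Round each $\mu(R)$ down to a multiple of $\eta/\max_C\#\cR(C)$. In these units $\theta$ is an integer vector of $\ell_1$-norm at most $M\lesssim a/\eta$. There are at most $(2\#\cD+1)^M$ such vectors.

(ii) The left side is at most one, and it can be nonzero at $z$ for two reasons. The first is that $z$ belongs to exactly one of $C$ and its rounded version. Then some $z_j$ is within $2^{-J}$ of an endpoint in $(0,1)$, and we take for $Q$ the slab containing $z$ whose $j$th side has length $2^{-s}$. The second is that $z\in R\in\cR(C)$ with $|R|<2^{-s}$. Take any $Q\in\cD_s$ containing $R$. If $Q^j\ne(0,1]$, the dyadic parent of $R^j$ has a rounded endpoint in its interior, by maximality. The corresponding true endpoint lies in $(0,1)$, within $|R^j|+2^{-J}\le2|Q^j|$ of $Q^j$. In both cases $C\sim Q$.

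(iii) The first bound follows from $\Gamma\le c\gamma^{\otimes d}$, and it shows that the integral is at most $cN|Q|$. Let $I$ be a side of $Q$, of length $h$. Let $I^*$ be its $2h$-neighbourhood in $(0,1)$, and put $\rho=\sup_{v\in I}\{v\wedge(1-v)\}$. The $\gamma$-integral of $(\text{length}\vee N^{-1})^{-1}$ over intervals with an endpoint in $I^*$ is at most
$$
\int_{I^*}\Bigl\{\frac2{(v\wedge(1-v))\vee N^{-1}}+c\log n\Bigr\}\,dv\lesssim\frac h\rho.
$$
Indeed, if $\rho\ge6h$ then $v\wedge(1-v)\ge\rho/2$ on $I^*$, and otherwise it suffices that the integral is $O(\log n)$. Multiplying over the sides gives the bound $|Q|\inf_Q\omega$.
\end{proof}

We need the following global properties of the MLE, which are proved in the Appendix. For $k=1$, part (i) is the result of \cite{GW} without its explicit power of the logarithm.

\begin{lemma}
\label{lem:global}
W.h.p.:
\begin{enumerate}
\item[(i)] $h_n^2:=\int\bigl(\sqrt{\hat\mu(C)}-\sqrt{p_0(C)}\bigr)^2\,d\Gamma\lesssim N^{-2}$;
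\item[(ii)] the number of $i$ with $|C_i|<1/N$ or $\hat p_i<p_0(C_i)/2$ is $\lesssim N$;
\item[(iii)] $\hat\mu\{\omega\ge y\}\lesssim1/y$ for $1\le y\le N$, and hence $\int(\omega\wedge N)\,d\hat\mu\lesssim1$.
\end{enumerate}
\end{lemma}

We now specify what is meant by a short description. We say that $\hat\mu$ has a \emph{$(K,V)$-code} if there are a vector $\theta\in(n^{-2}\mathbb Z\cap[0,2])^{\cD}$ with at most $K$ nonzero entries, and a set $E$ of at most $K$ indices, such that
$$
\sum_{i\notin E}\frac{|\hat p_i-\theta[C_i]|}{p_0(C_i)^2}\le V.
$$

\begin{lemma}
\label{lem:tocode}
W.h.p., for all $s\le\log_2n$, $\hat\mu$ has a $(K,V)$-code with $K\lesssim N+K_s$ and $V\lesssim n2^{-s}$.
\end{lemma}

\begin{proof}
For $Q\in\cD$ define
$$
Y_{iQ}=1_{\{C_i\sim Q,\ |C_i|\ge1/N\}}\min\Bigl\{1,\frac1{n|Q|\,\omega_Q\,p_0(C_i)^2}\Bigr\}.
$$
Lemma \ref{lem:dyadic}(iii) gives $\E\sum_iY_{iQ}\lesssim1$. By (\ref{chernoff}), w.h.p.\ $\sum_iY_{iQ}\lesssim1$ for all $Q$. Let $E$ consist of the $i$ for which $|C_i|<1/N$, or $Y_{iQ}=1$ for some active $Q\in\cD_s$. Then $\#E\lesssim N+K_s$.

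For $|R|\ge2^{-s}$ let $\theta_R$ be $\hat\mu(R)$, rounded down to a multiple of $n^{-2}$, and let $\theta_R=0$ otherwise. If $\theta_R\neq0$, then $R$ contains an active box of $\cD_s$. So $\theta$ has $\lesssim K_s$ nonzero entries. The rounding contributes $\lesssim n^{-2}\cdot nN^2\le1$ to $V$. Inactive boxes have no mass, so integrating (\ref{truncation}) with respect to $\hat\mu$ bounds the rest by
$$
\sum_{Q\in\cD_s}\hat\mu(Q)\sum_{i\notin E,\,C_i\sim Q}p_0(C_i)^{-2}
\le n2^{-s}\sum_{Q\in\cD_s}\hat\mu(Q)\,\omega_Q\sum_iY_{iQ}
\lesssim n2^{-s}\int(\omega\wedge N)\,d\hat\mu.
$$
Now apply Lemma \ref{lem:global}(iii).
\end{proof}

For the converse we consider fixed weights $w$, and put $\Lambda^w(z)=\sum_iw(C_i)1_{C_i}(z)$. Define
$$
\delta_t=\frac{\sqrt{n2^{-t}}}{\log n},\qquad t^*=\max\{t\in\mathbb Z:\delta_t\ge1\}.
$$

\begin{lemma}
\label{lem:barrier}
There are events $\Omega_n$, with $\Pr(\Omega_n)\to1$, for which the following holds if $n\ge n_0$. Fix $0\le t\le t^*$, $x>0$, a measurable function $w\ge1$ on the boxes, and a function $\varphi$ on $Z$. The probability that $\Omega_n$ occurs, that $\Lambda^w\le\varphi+\delta_t$ on $Z$, and that $\{z\in Z:\Lambda^w(z)\ge\varphi(z)-\delta_t\}$ meets at least $x$ boxes of $\cD_t$, is at most
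$$
n\exp\{-x/(\log n)^d\}.
$$
\end{lemma}

\begin{proof}
Split each box of $\cD_t$ into $4^d$ small boxes, by dividing its sides into four equal parts. On the event in question, at least $x$ small boxes are met. To a dyadic interval $I=(v,v+h]$ with $h\le1/4$ we attach the following set $\cC(I)$ of intervals $(a,b]$:
$$
\begin{array}{ll}
a=0,\quad b\ge\frac12, & \text{if }v=0;\\[2pt]
v-h<a\le v,\quad b\ge\frac34, & \text{if }0<v<\frac12;\\[2pt]
a\le\frac14,\quad v+h\le b<v+2h,\qquad & \text{if }\frac12\le v<1-h;\\[2pt]
a\le\frac12,\quad b=1, & \text{if }v=1-h.
\end{array}
$$
For a small box $Q$, let $\cC(Q)$ be the set of boxes whose $j$th side belongs to $\cC(Q^j)$ for all $j$. These boxes contain $Q$ and have volume at least $4^{-d}$. Moreover, $\Gamma(\cC(Q))\ge c|Q|$ by (\ref{cond}). In the second line, for example, it suffices that one observation time falls in $(v-h,v]$ and the others exceed $3/4$. Hence
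$$
\lambda_Q:=nP(\cC(Q))\ge cn2^{-t}=c\delta_t^2(\log n)^2.
$$
Let $M_Q$ be the number of observations in $\cC(Q)$, and let $\Omega_n$ be the event that $M_Q\le\lambda_Q+\sqrt{\lambda_Q}\log n$ for all $t\le t^*$ and all small boxes. Bernstein's inequality gives $\Pr(\Omega_n)\to1$.

The intervals of length $h$ fall into six groups: the first and the last line each give one, and the two middle lines each give two, according to the parity of $v/h$. Order each group from the outside towards $1/2$. If $I'$ comes after $I$, then all members of $\cC(I')$ are disjoint from $I$. Taking products, we divide the small boxes into at most $G=6^d(t+1)^{d-1}$ groups. Enumerate one group lexicographically as $Q_1,Q_2,\dots$. Then
\begin{equation}
\label{triangular}
\text{the members of $\cC(Q_l)$ contain $Q_l$ and are disjoint from $Q_1,\dots,Q_{l-1}$.}
\end{equation}
In particular, the sets $\cC(Q_l)$ are disjoint.

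Replace the sample by a Poisson process with intensity $nP$. Let $\mathcal F_l$ be generated by its restriction to the complement of $\bigcup_{l'>l}\cC(Q_{l'})$. By (\ref{triangular}), $S_l=\max_{Q_l\cap Z}(\Lambda^w-\varphi)$ is $\mathcal F_l$-measurable. With $\lambda=\lambda_{Q_l}$ and $M=M_{Q_l}$, define
$$
A_l=\bigl\{|S_l|\le\delta_t,\ M\le\lambda+\sqrt\lambda\log n\bigr\},\qquad B_l=\{S_l>\delta_t\}.
$$
Given $\mathcal F_{l-1}$, the observations in $\cC(Q_l)$ are the first $M$ terms of an i.i.d.\ sequence, where $M$ is an independent Poisson variable with mean $\lambda$. Each further term raises $S_l$ by at least one. Put $m=\lfloor2\delta_t\rfloor+1\le3\delta_t$. If the first $j$ terms produce $A_l$, then the first $j+m$ produce $B_l$. For $j\le\lambda+\sqrt\lambda\log n$,
$$
\frac{\Pr\{M=j+m\}}{\Pr\{M=j\}}=\prod_{i=1}^m\frac\lambda{j+i}
\ge\exp\Bigl\{-\frac{m(\sqrt\lambda\log n+m)}\lambda\Bigr\}\ge c_1,
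$$
where $c_1=c_1(d,k,c_0)>0$. Summing over $j$ gives $\Pr(B_l\mid\mathcal F_{l-1})\ge c_1\Pr(A_l\mid\mathcal F_{l-1})$. Since $A_l$ and $B_l$ are disjoint,
$$
\E\bigl[(1+c_1)^{1_{A_l}}1_{B_l^c}\bigm|\mathcal F_{l-1}\bigr]
=1+c_1\Pr(A_l\mid\mathcal F_{l-1})-\Pr(B_l\mid\mathcal F_{l-1})\le1.
$$
So the probability that no $B_l$ occurs, while at least $x/G$ of the $A_l$ do, is at most $(1+c_1)^{-x/G}$. We sum over the groups and condition on the Poisson process having $n$ points, which has probability at least $1/(3\sqrt n)$. This yields the bound $3\sqrt n\,G(1+c_1)^{-x/G}$, and the lemma follows.
\end{proof}

\begin{lemma}
\label{lem:totouch}
W.h.p., for all $t\le t^*$ and all $K$ and $V$ such that $\hat\mu$ has a $(K,V)$-code,
$$
K_t\lesssim N+K+V\sqrt{2^t/n}.
$$
\end{lemma}

\begin{proof}
Let $\theta$ and $E$ form the code, and add to $E$ the $\lesssim N$ indices with $\hat p_i<p_0(C_i)/2$. Define $1/w(C)$ to be the point of the interval $[\max\{p_0(C)/2,1/n\},1]$ nearest to $\theta[C]$. By (\ref{fenchel}) we have $\hat p_i\ge1/n$ for all $i$. So $|1/\hat p_i-w(C_i)|\le n$ for all $i$, and
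$$
\bigl|1/\hat p_i-w(C_i)\bigr|\le4\,\frac{|\hat p_i-\theta[C_i]|}{p_0(C_i)^2},\qquad i\notin E.
$$
Decomposing the $C_i$, separately for $i\notin E$ and $i\in E$, we get
$$
\Lambda_n-\Lambda^w=\sum_{R\in\cD}(a_R+b_R)1_R\quad\text{on }Z.
$$
Here $\sum_R|a_R|\lesssim V$, and $b$ has $\lesssim N+K$ nonzero entries, each of absolute value at most $n^2$. Round the entries of $a$ and $b$ towards zero to multiples of $\delta_t/\{2(J+1)^d\}$. Call the results $\tilde a$ and $\tilde b$, and put $\varphi=n-\sum_R(\tilde a_R+\tilde b_R)1_R$. Then
$$
|(\Lambda^w-\varphi)-(\Lambda_n-n)|\le\delta_t\quad\text{on }Z.
$$
Thus $\Lambda^w\le\varphi+\delta_t$ on $Z$, and $\Lambda^w\ge\varphi-\delta_t$ on $\cT_n\cap Z$.

The pair $(w,\varphi)$ is determined by $\theta$, $\tilde a$ and $\tilde b$. Let $y$ be an integer with $y\ge N+K+V/\delta_t$. The vectors $\theta$ and $\tilde b$ have $\lesssim y$ nonzero entries, each with at most $n^c$ possible positions and values. In the rounding unit, $\tilde a$ is an integer vector of $\ell_1$-norm $\lesssim y$. So $(w,\varphi)$ belongs to a nonrandom set, depending on $y$ and $t$, with at most $\exp\{y(\log n)^\kappa\}$ members. Apply Lemma \ref{lem:barrier} to each member, with $x=2y(\log n)^{\kappa+d}$. The sum of the resulting bounds over all members, all $y\ge N$ and all $t$ is at most $(t^*+1)n\sum_{y\ge N}e^{-y}$, which tends to zero.
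\end{proof}

Lemmas \ref{lem:tocode} and \ref{lem:totouch} show that w.h.p.\ $K_t\lesssim N+K_s+\sqrt n\,2^{t/2-s}$ for all $s,t\le t^*$. Put $s_0=\lceil\log_2N\rceil$. If $s=s_0+a$ and $t\le s_0+2a$, the last term is at most $N$. We have therefore proved that, w.h.p.,
\begin{equation}
\label{recursion}
K_{(s_0+2a)\wedge t^*}\lesssim N+K_{s_0+a}\qquad\text{for all integers }0\le a\le t^*-s_0,
\end{equation}
with a logarithmic factor that does not depend on $a$. The next lemma reduces our theorems to a bound on $K_{t^*}$.

\begin{lemma}
\label{lem:final}
Let $K^*=N+K_{t^*}$. W.h.p.:
\begin{enumerate}
\item[(i)] $r_n\lesssim K^*$, and each coordinate projection of $\cT_n$ meets $\lesssim K^*$ gaps;
\item[(ii)] all MLEs give the same mass to $C$, for all $C$ outside a set of $P$-measure $\lesssim K^*/n$;
\item[(iii)] every MLE puts mass on $\gtrsim N$ maximal intersections, and each of its marginals puts mass on $\gtrsim N$ gaps.
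\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\cO$ be the set of active boxes in $\cD_{t^*}$, and let $\cO^+$ be the set of dyadic boxes containing a member of $\cO$. Then $\#\cO^+\lesssim K^*$. Call $C$ \emph{clean} if there is no $Q\in\cO$ with $C\sim Q$. By (\ref{truncation}),
\begin{equation}
\label{clean}
1_C=\sum_{R\in\cR(C)\cap\cO^+}1_R\quad\text{on }\cT_n,\qquad\text{if $C$ is clean.}
\end{equation}
Since $n2^{-t^*}\lesssim1$, Lemma \ref{lem:dyadic}(iii) and (\ref{chernoff}) show that w.h.p.\ $\#\{i:C_i\sim Q\}\lesssim1$ for all $Q\in\cD_{t^*}$. So all but $\lesssim K^*$ observations are clean. The restrictions of the $1_{C_i}$ to $\cT_n$ therefore span a space of dimension $\lesssim K^*$, and this dimension equals $r_n$. Applied to a slab $Q\in\cD_{t^*}$ whose $j$th side has length $2^{-t^*}$, the same count shows that this side meets $\lesssim1$ gaps. At most $K_{t^*}$ such slabs are active.

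(ii) We use a sample compression argument. Let $\chi(C)\in\R^{\cO^+}$ be the indicator vector of $\cR(C)\cap\cO^+$, and let $L$ be the span of the $\chi(C_i)$ for clean $C_i$. If $C$ is clean and $\chi(C)\in L$, then (\ref{clean}) expresses the mass of $C$ under any MLE as one and the same linear combination of the $\hat p_i$. The boxes that are not clean have $P$-measure at most $cK_{t^*}2^{-t^*}\lesssim K^*/n$. It remains to consider
$$
\mathcal A(\cO,L)=\{C:C\text{ is clean},\ \chi(C)\notin L\}.
$$
This set contains no observation. Given $\cO$, the space $L$ is determined by at most $\#\cO^+$ boxes with rounded endpoints. So there are at most $\exp\{y(\log n)^\kappa\}$ possible pairs $(\cO,L)$ with $\#\cO\le y$. A fixed set of $P$-measure exceeding $2y(\log n)^\kappa/n$ contains no observation with probability at most $\exp\{-2y(\log n)^\kappa\}$. Summing over the pairs and the integers $y\ge N$, we find that w.h.p.\ $P(\mathcal A(\cO,L))\lesssim K^*/n$.

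(iii) If an MLE uses $m$ maximal intersections, or $m$ gaps in some coordinate, we can move its mass to get an MLE on $Z$ with a marginal having at most $m$ atoms. Select $\hat\mu$ and $j$ so that the number $m$ of atoms of the $j$th marginal is minimal, and let $\hat F$ be the distribution function of $\hat\mu$. On $[1/4,1/2]^d$, as functions of the $j$th coordinate, $\hat F$ is a step function with at most $m$ jumps and $F_0$ has slope at least $c$. The $\Gamma$-density of the boxes $(0,z]$ is bounded below there. Hence
$$
h_n^2\ge c\int_{[1/4,1/2]^d}(\hat F-F_0)^2\,dz\ge\frac c{(m+1)^2},
$$
and Lemma \ref{lem:global}(i) gives $m\gtrsim N$.
\end{proof}

\section{A sparse approximation of the MLE}
\label{sec:start}

Each use of (\ref{recursion}) costs a power of $\log n$. To use it only a bounded number of times, we have to start with $a$ of order $\log n$. We obtain such a start by comparison with a Gaussian problem. In this section $k=1$, so the boxes are orthants. Put
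$$
\alpha=\frac1{50d},\qquad\varepsilon=\frac\alpha{20},\qquad q=n^{-\varepsilon}.
$$
Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P)$, and let $\|\cdot\|_\Gamma$ be the norm of $L_2(\Gamma)$. For a finite measure $\mu\ge0$ on $Z$, define
$$
\phi_\mu(C)=\mu(C)-p_0(C),\qquad u_\mu=\pi\phi_\mu,\qquad\text{where }\pi(C)=\frac{1_{\{|C|\ge q\}}}{p_0(C)}.
$$
Let $\mathcal H$ be the finite-dimensional subspace of $L_2(P)$ spanned by the $u_\mu$, and let $\cU$ be the convex set of $\mu$ with $\|\phi_\mu\|_\Gamma\le1/(qN)$. The following expansion is proved in the Appendix.

\begin{lemma}
\label{lem:gauss}
For large $n$, every $\mu\in\cU$ has mass at most $2$ and satisfies $\sup_C|u_\mu(C)|\le n^{-10\alpha}$. On an extension of the probability space there is a standard Gaussian vector $\xi$ in $\mathcal H$ such that w.h.p., for all $\mu\in\cU$,
\begin{gather}
\Bigl|\sum_iu_\mu(C_i)^2-n\|u_\mu\|^2\Bigr|\le q^2N,\label{quadratic}\\
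\Bigl|\sum_i\log\{1+u_\mu(C_i)\}-nPu_\mu-\sqrt n\langle\xi,u_\mu\rangle+\tfrac n2\|u_\mu\|^2\Bigr|\le q^2N.\label{expansion}
\end{gather}
\end{lemma}

We also need an exponential version of the degrees of freedom formula of \cite{MW}. Let $y(\xi)$ be the projection of $\xi$ on a fixed polyhedron, and let $D(\xi)$ be the dimension of the smallest face containing $y(\xi)$. The map $\xi\mapsto\xi+y(\xi)$ is piecewise affine, and it is injective because $y$ is monotone. Almost everywhere, the derivative of $y$ is an orthogonal projection of rank $D$, so the Jacobian is $2^D$. A change of variables in the Gaussian integral gives
\begin{equation}
\label{jacobian}
\E\Bigl[2^{D}\exp\bigl\{-\langle\xi,y\rangle-\tfrac12\|y\|^2\bigr\}\Bigr]\le1.
\end{equation}
For cones this is contained in the Steiner formula of \cite{MT}. A related change of variables is applied to randomly weighted likelihoods in \cite{Jia}.

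\begin{lemma}
\label{lem:start}
W.h.p., $\hat\mu$ has a $(K,V)$-code with $K\lesssim N$ and $V\lesssim qN^2$.
\end{lemma}

\begin{proof}
All statements below hold w.h.p. Let $Z_1=\{z\in Z:\omega(z)>1/q\}$ and $Z_2=Z\setminus Z_1$. An orthant containing $z$ has volume at least $1/\omega(z)$, so orthants with $|C|<q$ miss $Z_2$. Let $\hat\beta$ be the restriction of $\hat\mu$ to $Z_1$. Its mass is $\lesssim q$, by Lemma \ref{lem:global}(iii). Choosing one measure from each bracket in Lemma \ref{lem:dyadic}(i), we get a nonrandom set $\mathcal B$ of measures on $Z_1$ of mass $\lesssim q$, with $\log\#\mathcal B\lesssim N$, which contains a $\beta$ such that
\begin{equation}
\label{beta}
\sup_C|\beta(C)-\hat\beta(C)|\le q/N.
\end{equation}

Write $x_\mu=\sqrt n\,u_\mu$. For a measure $\sigma$ on $Z_1$, let $y_\sigma$ be the projection of $\xi$ on
$$
\{x_{\sigma+\nu}:\nu\ge0\text{ on }Z_2\}=x_\sigma+\mathcal K.
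$$
Here $\mathcal K$ is the cone generated by the functions $C\mapsto1_C(z)/p_0(C)$, $z\in Z_2$. These are linearly independent. So the dimension of the smallest face containing $x_{\sigma+\nu}$ is the number of atoms of $\nu$.

We first show that $\|y_{\hat\beta}-x_{\hat\mu}\|\le3q\sqrt N$. The MLE maximizes $\sum_i\log\mu(C_i)-n\mu(Z)$ over all measures $\mu\ge0$ on $Z$. For $\mu=\hat\beta+\nu$, with $\nu$ on $Z_2$, this criterion differs from $\sum_i\log\{1+u_\mu(C_i)\}-nPu_\mu$ by a term that does not depend on $\nu$. If the claim fails, let $x_\mu$ be the point at distance $3q\sqrt N$ from $x_{\hat\mu}$ on the segment towards $y_{\hat\beta}$. We have $\|\phi_{\hat\mu}\|_\Gamma\le2h_n\lesssim1/N$ and $\|\phi_\mu-\phi_{\hat\mu}\|_\Gamma\le\|u_\mu-u_{\hat\mu}\|=3q/N$. So $\mu$ and $\hat\mu$ belong to $\cU$. Along the segment, the function $\langle\xi,x\rangle-\frac12\|x\|^2$ is increasing and has second derivative $-1$. It therefore gains at least $\frac92q^2N$ between $x_{\hat\mu}$ and $x_\mu$. By (\ref{expansion}), this contradicts the maximality of $\hat\mu$.

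If $\Pi_{\mathcal K}$ is the projection on $\mathcal K$, then $y_\sigma=\xi-(I-\Pi_{\mathcal K})(\xi-x_\sigma)$, and $I-\Pi_{\mathcal K}$ is nonexpansive. By (\ref{beta}) and (\ref{smallboxes}), $\|y_\beta-y_{\hat\beta}\|\le\|x_\beta-x_{\hat\beta}\|\lesssim q\sqrt N$. Writing $y_\beta=x_{\tilde\mu}$ with $\tilde\mu=\beta+\nu$, we conclude that
\begin{equation}
\label{close}
\|u_{\tilde\mu}-u_{\hat\mu}\|\lesssim q/N.
\end{equation}
Together with (\ref{beta}) for the orthants with $|C|<q$, this shows that $\tilde\mu\in\cU$.

Next we count the atoms of $\nu$. Since $|u_{\hat\mu}|\le1$, we have $\|u_{\hat\mu}\|\le3h_n$. So $\|u_{\tilde\mu}\|\lesssim1/N$, that is, $\|y_\beta\|^2\lesssim N$. By Lemma \ref{lem:dyadic}(i) and (\ref{smallboxes}), the class $\{u_\mu:\mu(Z)\le2\}$ has $L_2(P)$-entropy $\lesssim1/\eta$ at every radius $\eta$. By Dudley's entropy bound, the supremum of $|\langle\xi,u_\mu\rangle|$ over its members of norm at most $\rho\le1$ has expectation $\lesssim\sqrt\rho$. Hence $\langle\xi,y_\beta\rangle\lesssim\sqrt{n/N}=N$. Applying (\ref{jacobian}) and Markov's inequality to all members of $\mathcal B$, we find that the number $D$ of atoms of $\nu$ satisfies
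$$
D\log2\le\langle\xi,y_\beta\rangle+\tfrac12\|y_\beta\|^2+\log(n\,\#\mathcal B)\lesssim N.
$$

Let $\theta'$ be given by Lemma \ref{lem:dyadic}(i) for $\beta$, with $\eta=q/N$, and let $\theta_R$ be $\theta'_R+\nu(R)$, rounded down to a multiple of $n^{-2}$. Then $\theta$ has $\lesssim N$ nonzero entries, and $|\theta[C]-\tilde\mu(C)|\lesssim q/N$ for all $C$. Take $E=\{i:|C_i|<1/N\}$. By (\ref{smallboxes}) and Markov's inequality, $\sum_{i\notin E}p_0(C_i)^{-2}\lesssim n$. Apply (\ref{quadratic}) to $\hat\mu$, $\tilde\mu$ and their average. The parallelogram law and (\ref{close}) give $\sum_i(u_{\tilde\mu}-u_{\hat\mu})(C_i)^2\lesssim q^2N$. Using (\ref{beta}) for the $C_i$ with $|C_i|<q$, and the Cauchy--Schwarz inequality, we obtain
$$
\sum_{i\notin E}\frac{|\hat p_i-\theta[C_i]|}{p_0(C_i)^2}
\lesssim\frac{nq}N+\sum_{i\notin E}\frac{|(u_{\tilde\mu}-u_{\hat\mu})(C_i)|}{p_0(C_i)}
\lesssim qN^2+q\sqrt{Nn}=2qN^2.
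$$
This is the required code.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:sparse} and \ref{th:unique}]
Let $a=\lfloor2\varepsilon\log_2n\rfloor$. Then $qN^2\sqrt{2^{s_0+a}/n}\le\sqrt2N$, so Lemmas \ref{lem:totouch} and \ref{lem:start} give $K_{s_0+a}\lesssim N$ w.h.p. At most $\lceil\log_2(1/\varepsilon)\rceil$ applications of (\ref{recursion}) now yield $K_{t^*}\lesssim N$. Theorem \ref{th:sparse} follows from parts (i) and (iii) of Lemma \ref{lem:final}. Theorem \ref{th:unique} follows from part (ii), because the $P$-density of the orthants $(0,z]$ is $F_0(z)g(z)$, which is at least $c_0^2\eta^d$ on $[\eta,1-\eta]^d$.
\end{proof}

\section{More general multivariate interval censoring}
\label{sec:general}

For $k\ge2$, condition (\ref{cond}) allows the observation times in a coordinate to be arbitrarily close. Small boxes then occur throughout the cube, and they cannot be set aside by fixing the mass near the boundary, as was done in Section \ref{sec:start}. The recursion alone still determines the power of $n$.

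\begin{theorem}
\label{th:general}
Let $d,k\ge1$, and suppose that (\ref{cond}) holds. Then the conclusions of Theorems \ref{th:sparse} and \ref{th:unique} hold, for some $\kappa=\kappa(d,k,c_0)$, if in the upper bounds $(\log n)^\kappa$ is replaced by $\exp\{\kappa(\log\log n)^2\}$ and $\eta^{-d}$ by $\eta^{-dk}$. In particular, with probability tending to one, every extreme MLE puts mass on $n^{1/3+o(1)}$ maximal intersections.
\end{theorem}

\begin{proof}
We start from the trivial bound $K_{s_0+1}\le\#\cD_{s_0+1}\lesssim N$ and apply (\ref{recursion}) with $a=1,2,4,\dots$. We reach $t^*$ in at most $1+\log_2\log_2n$ steps, and each step multiplies the bound by the same power of $\log n$. So w.h.p.\ $K_{t^*}\le N\exp\{\kappa(\log\log n)^2\}$. Now apply Lemma \ref{lem:final}, noting that the $P$-density of the boxes $(0,z]$ is at least $c\prod_jz_j(1-z_j)^{k-1}$.
\end{proof}

\begin{remark}
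The upper bound on $g$ cannot be omitted. Take $d=1$, $k=2$, $X$ uniform, and $g(v,v')$ proportional to $|v-v'|^{\tau-1}$, where $0<\tau<1$. Divide $(0,1]$ into $m=\lfloor n^{1/(2+\tau)}\rfloor$ equal cells. The probability that the observed interval lies inside a given cell is at least a constant times $m^{-2-\tau}\ge1/n$. So w.h.p.\ a positive fraction of the cells contains an observed interval, and each of these cells must receive mass. The number of points of mass is then at least of order $n^{1/(2+\tau)}$.
\end{remark}

\section{Concluding remarks}

The number of candidate rectangles for the MLE grows with the dimension, but the power of $n$ in the number it needs is $1/3$ in every dimension. By the proof of Lemma \ref{lem:final}(iii), no discrete distribution with substantially fewer atoms can be as close to $\mu_0$ in Hellinger distance as Lemma \ref{lem:global}(i) guarantees. In this sense the MLE selects a sieve of the right size by itself. By Theorem \ref{th:unique}, conventions for placing the mass, or for choosing among mass vectors, leave the estimated distribution function unchanged at all but a vanishing fraction of the points.

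Some questions remain. We have not determined the correct power of $\log n$. For $d\ge2$, our upper bound on the number of maximal intersections applies to extreme MLEs; for averages of these, we bound only the rank and the marginal supports. Densities $f_0$ that vanish somewhere, and observation times shared by several coordinates, are not covered by (\ref{cond}). Finally, in the current status model a linear system on the support of an extreme MLE can be solved in $n(\log n)^{O(1)}$ operations. It would be interesting to know whether the support can be found equally fast.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:global}]
(i) We use Theorem 7.4 of \cite{vdG}. Let $\hat p$ maximize the likelihood over a class of densities $p$ containing $p_0$, and let $H$ be the $L_2$ bracketing entropy of the functions $\sqrt{(p+p_0)/2}$. Suppose that $\Psi(\delta)\ge\delta\vee\int_0^\delta H^{1/2}(v)\,dv$ and that $\Psi(\delta)/\delta^2$ is nonincreasing. The theorem states that, for a universal constant $c$, if $\sqrt n\,\delta^2\ge c\Psi(\delta)$, then the Hellinger distance of $\hat p$ to $p_0$ exceeds $\delta$ with probability at most $c\exp(-n\delta^2/c^2)$.

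Take the $\Gamma$-densities $C\mapsto\mu(C)$, where $\mu$ is $\mu_0$ or a probability measure on $Z$. W.h.p.\ $\hat\mu$ is a maximizer over this class. A bracket $[l,l+\eta]$ from Lemma \ref{lem:dyadic}(i) gives a bracket for $\sqrt{(p+p_0)/2}$ whose squared size is at most
$$
\int\min\{\eta,\eta^2/p_0\}\,d\Gamma\le c\eta^2\log^d(e/\eta),
$$
by (\ref{smallboxes}). Hence $H(v)\lesssim v^{-1}\log^d(e/v)$ for $v\le1$. We can take $\Psi(\delta)=(\log n)^\kappa\sqrt\delta\,\log^{d/2}(e/\delta)$, and for $\delta$ a sufficiently large power of $\log n$ divided by $N$.

(ii) The number of $i$ with $|C_i|<1/N$ is $\lesssim N$ by (\ref{chernoff}) and (\ref{smallboxes}). For each bracket $[l,l+1/N]$ from Lemma \ref{lem:dyadic}(i), put $\mathcal A_l=\{C:l(C)<p_0(C)/2\}$. By (\ref{chernoff}), w.h.p.\ each $\mathcal A_l$ contains $\lesssim nP(\mathcal A_l)+N$ observations. Consider the bracket containing $\hat\mu$. Then $\mathcal A_l$ contains all $C_i$ with $\hat p_i<p_0(C_i)/2$. On $\mathcal A_l$, either $p_0(C)\le4/N$ or $\hat\mu(C)\le\frac34p_0(C)$. So $P(\mathcal A_l)\lesssim N^{-2}+h_n^2\lesssim N^{-2}$.

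(iii) Let $B$ be a closed box at a vertex of the cube, with side lengths $b_j\le1/2$. The boxes $C$ at the same vertex with side lengths in $(b_j,\frac32b_j)$ contain $B\cap Z$, satisfy $p_0(C)\le c|B|$, and have $\Gamma$-measure at least $c|B|$. Averaging the inequality
$$
\hat\mu(B)\le\hat\mu(C)\le2p_0(C)+2\bigl(\sqrt{\hat\mu(C)}-\sqrt{p_0(C)}\bigr)^2
$$
over them gives $\hat\mu(B)\le c|B|+ch_n^2/|B|$. This is $\lesssim|B|$ if $|B|\ge1/N$. We may assume that $y\ge2^d$. If $\omega(z)\ge y$, increase the numbers $z_j\wedge(1-z_j)$, keeping them at most $1/2$, until their product is $1/y$, and round them up to powers of two. This shows that $\{\omega\ge y\}$ is covered by $\lesssim1$ boxes $B$ with $1/y\le|B|\le2^d/y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
We identify an orthant with its corner and its type. Then $\Gamma$ has density $g$ on each of $2^d$ copies of the cube. Let $\mu\in\cU$. We have $|\mu(Z)-1|=|\int\phi_\mu\,d\Gamma|\le c/(qN)$ and $\|u_\mu\|\le cq^{-3/2}/N$.

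Suppose that $\phi_\mu(C)\le-\eta$. Then all sides of $C$ have length at least $c_0\eta$. If we shorten each side by at most a small constant times $\eta$, we still have $\phi_\mu\le-\eta/2$. So $\|\phi_\mu\|_\Gamma^2\ge c\eta^{d+2}$. This bounds $\phi_\mu$ from below. It also bounds it from above, because its values on the $2^d$ orthants with a common corner add up to $\mu(Z)-1$. Therefore, for large $n$,
$$
\sup_C|u_\mu(C)|\le cq^{-1}(qN)^{-2/(d+2)}\le cq^{-2}n^{-2/(9d)}\le n^{-10\alpha}.
$$

\emph{The quadratic term.} By Lemma \ref{lem:dyadic}(i) there is a finite subset of $\cU$, whose cardinality has logarithm $\lesssim Nn^\alpha$, which approximates every $\phi_\mu$ uniformly to within $n^{-\alpha}/N$. By Bernstein's inequality, w.h.p.\ the left side of (\ref{quadratic}) is
$$
\lesssim n^{-10\alpha}\sqrt{q^{-3}N\cdot Nn^\alpha}+n^{-20\alpha}Nn^\alpha\le Nn^{-9\alpha}
$$
on this subset. Passing to a general $\mu\in\cU$ changes $\{\sum_iu_\mu(C_i)^2\}^{1/2}$ and $\sqrt n\|u_\mu\|$ by at most $c\sqrt Nn^{-\alpha}/q$, and their squares by at most $cNn^{-\alpha}q^{-5/2}$. Since $n^{-\alpha}=q^{20}$, the left side of (\ref{quadratic}) is $o(q^2N)$, uniformly on $\cU$. So is $\sum_i|u_\mu(C_i)|^3$.

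\emph{The linear term.} Define
$$
S(\phi)=\sum_i(\pi\phi)(C_i)-nP(\pi\phi),\qquad
\tilde S(\phi)=\sqrt n\,\{W(\pi\phi)-W(1)P(\pi\phi)\},
$$
where $W$ is an isonormal Gaussian process on $L_2(P)$, still to be constructed. These processes have the same covariance. On each copy of the cube we use the tensor product Haar basis. In one variable, the constant has level $0$, and a Haar function on an interval of length $2^{-l}$ has level $l$. Choose $s$ with $Nn^\alpha\le2^s<2Nn^\alpha$. Let $e_1,\dots,e_m$ be the basis functions whose levels add up to at most $s$, and let $\Pi$ be the projection on their span, orthogonal for Lebesgue measure. Then $m\lesssim2^s$ and $\sum_je_j^2\le m$.

We use Yurinskii's coupling \cite[Chapter 10, Theorem 10]{Pol}. A sum of independent centered vectors $\zeta_i$ in $\R^m$ can be coupled with a centered Gaussian vector having the same covariance, so that their distance exceeds $3\Delta$ with probability at most $cB(1+|\log B|/m)$, where $B=m\Delta^{-3}\sum_i\E|\zeta_i|^3$. We apply this to $(S(e_j))_{j\le m}$, with $\Delta=N^2n^{-\alpha}$. Here $|\zeta_i|\le c\sqrt m/q$, so that
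$$
B\lesssim n^{-1/6+11\alpha/2+3\varepsilon}\le n^{-1/20}.
$$
Construct $W$ so that the coupled vector is $(\tilde S(e_j))_{j\le m}$. Then w.h.p., for all $\mu\in\cU$,
$$
|S(\Pi\phi_\mu)-\tilde S(\Pi\phi_\mu)|\le c\Delta\|\phi_\mu\|_\Gamma\le cq^{19}N.
$$

For $z\in(0,1]^d$, let $\psi_z$ be the image of the function $C\mapsto1_C(z)$ under $I-\Pi$. Apart from the constant, the Haar expansion of the indicator of a half line has at most one nonzero term at each level $l$. This term is bounded by one and has squared norm at most $2^{-l}$. Taking products, we see that $\sup|\psi_z|\lesssim1$ and $\|\psi_z\|_\Gamma^2\lesssim2^{-s}$. The same bounds hold for $\bar\psi=\int\psi_z\,d\mu_0(z)$. By Bernstein's inequality and the Gaussian tail bound, w.h.p.
$$
|S(\psi)|+|\tilde S(\psi)|\lesssim\bigl(\sqrt{n2^{-s}}+1\bigr)/q\le2q^9N
$$
for $\psi=\bar\psi$ and all $\psi=\psi_z$, $z\in Z$. Since $(I-\Pi)\phi_\mu=\sum_z\mu\{z\}\psi_z-\bar\psi$ and $\mu(Z)\le2$, it follows that $S(\phi_\mu)-\tilde S(\phi_\mu)=o(q^2N)$, uniformly on $\cU$. Moreover, w.h.p.\ $\sqrt n\,|W(1)Pu_\mu|\lesssim q^{-3/2}\sqrt N$, which is also negligible.

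Define $\xi$ by $\langle\xi,u\rangle=W(u)$ for $u\in\mathcal H$. Then (\ref{expansion}) follows from $\log(1+u)=u-\frac12u^2+O(|u|^3)$.
\end{proof}

\end{document}
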